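\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\def\cX{{\cal X}}
\def\cY{{\cal Y}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\conv{\mathop{\rm conv}}
\def\qed{\ \hfill$\square$\par\smallskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\title{Which regression models can be fitted\\ by monotone variational inequalities?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Juditsky and Nemirovski showed that the signal in a Generalized Linear Model (GLM) with a monotone link can be recovered by solving a monotone variational inequality (VI). We determine which other models allow this, that is, possess an unbiased estimating field which is monotone for every observation. For scalar labels unbounded in both directions, these are exactly the monotone links of {\sl linear-fractional} indices. A smooth model with labels in $[\alpha,\beta]$ qualifies if and only if its level sets are hyperplanes and an explicit quantity, the twist at level $t$, is at most $(t-\alpha)^{-1}+(\beta-t)^{-1}$. For example, the logit model with social interactions qualifies exactly up to interaction strength $27/8$. Convex losses, in contrast, handle only GLMs, and a two-parameter model fitted by a VI in two variables can require one variable per regressor in a convex reformulation. We also give $O(1/K)$ error bounds for the new estimates, valid for every number $K$ of observations.
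\end{abstract}

\section{Introduction}
Consider the problem of recovering a signal $x\in\bR^n$ from independent observations $(\eta_k,y_k)$, $1\le k\le K$, when all we know about a label $y\in\bR^m$ is its range and its conditional expectation $\mu_\eta(x)$ given the regressor $\eta$. Least Squares usually leads here to a nonconvex problem. For the GLM $\mu_\eta(x)=f(\eta^Tx)$ with a monotone link $f$, Juditsky and Nemirovski \cite{JN} proposed to work instead with the vector fields
\begin{equation}\label{JNfield}
G_{\eta,y}(z)=\eta\,[f(\eta^Tz)-y].
\end{equation}
Each of them is monotone in $z$, and its conditional expectation vanishes at $z=x$. So, whatever the data, the sum of the fields over the sample defines a monotone VI. This VI can be solved efficiently, and its solution estimates $x$.

The approach has since been extended to point processes and dependent data \cite{JNXX,GGLM}, and its statistical theory has been developed in \cite{ZLX}. In these papers the link is applied to an {\sl affine} function of the signal. When $m=1$, the field (\ref{JNfield}) is then the gradient of the convex ``matching loss'' of \cite{AHW}. One could suspect that the affine index is indispensable, and that for scalar labels VIs add nothing to convex minimization.

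Both suspicions turn out to be wrong. We ask which regression functions $\mu_\eta(\cdot)$ admit fields with the two properties just mentioned, and obtain the following answers.
\begin{itemize}
\item For scalar labels unbounded in both directions, the admissible functions are exactly $f(p(x)/q(x))$, with $f$ nondecreasing and $p$, $q>0$ affine (Theorem \ref{thm:unb}). For vector labels, linear-fractional indices with a common denominator are the only regular indices admissible with every monotone link (Theorem \ref{thm:vec}).
\item For scalar labels bounded on at least one side, the class is larger. For smooth models we give a necessary and sufficient condition and describe all admissible fields (Theorem \ref{thm:twist}).
\item None of the new smooth scalar models can be fitted by a convex loss (Proposition \ref{prop:pot}). For linear-fractional models, no fixed number of additional variables repairs this (Theorem \ref{thm:lift}).
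\end{itemize}
The new models include binary regression with a scale depending linearly on covariates, the Michaelis--Menten and other rational regressions, triangulation from perspective cameras, and the logit model with social interactions of Brock and Durlauf \cite{BD}.

We know of no earlier work on this question, but several ingredients have a history. Lemma \ref{lem:osb} is a version of Osband's principle, see \cite{DFZ}. The substitution in Proposition \ref{prop:proj} is the formula by which infinitesimal motions of frameworks are carried through projective maps (the Darboux--Sauer correspondence, see \cite[Proposition 3.9]{Izm}). Lemma \ref{lem:dec} is close to the fact that transitive skew-symmetric bilinear preferences are weighted linear \cite{Chew,Fish}, and skew-symmetric affine fields play a similar role in the description of pseudoaffine maps in \cite{BHS}. Linear-fractional models are also fitted by quasiconvex minimization of the largest residual \cite{KH}, a criterion suited to bounded noise. Lower bounds on the dimension of convex losses are studied in \cite{FFW}. They rest on first-order optimality conditions, which do not distinguish a loss from an estimating equation, so Theorem \ref{thm:lift} needs a different argument.

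\section{Problem statement}
Throughout the paper the signal belongs to a convex compact set $\cX$ contained in an open convex set $U\subset\bR^n$. The labels take values in a known set $\cY\subset\bR^m$, and
$$
\bE\{y\,|\,\eta\}=\mu_\eta(x),
$$
where $\mu_\eta$ is a known continuous mapping of $U$ into the interior of $\conv\cY$. Given fields $G_{\eta,y}:U\to\bR^n$, we estimate $x$ by a solution $\widehat x\in\cX$ of the VI
\begin{equation}\label{VI}
\sum_{k=1}^KG_{\eta_k,y_k}(\widehat x)^T(z-\widehat x)\ge0\quad\forall z\in\cX.
\end{equation}
A field $G$ is {\sl monotone with modulus} $\varkappa\ge0$ on a set if $[G(z)-G(z')]^T[z-z']\ge\varkappa\|z-z'\|_2^2$ on this set, and {\sl monotone} if this holds with $\varkappa=0$. For continuous monotone fields (\ref{VI}) is solvable, and it is computationally tractable when the fields are computable, see, e.g., \cite{NOR}.

\subsection{Representable models}
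As in \cite{JN}, the fields should serve all distributions of regressors, including those supported at one point. We may therefore fix $\eta$ and omit it from the notation. We say that a family of fields $G_y:U\to\bR^n$, $y\in\cY$, {\sl represents} $\mu$, and that $\mu$ is {\sl representable}, if
\begin{itemize}
\item[\textbf{R.1}.] every $G_y$ is monotone on $U$;
\item[\textbf{R.2}.] for every $z\in U$ and every finitely supported distribution $P$ on $\cY$,
$$
\bE_{y\sim P}\{G_y(z)\}=0\quad\Longleftrightarrow\quad\bE_{y\sim P}\{y\}=\mu(z).
$$
\end{itemize}
The implication $\Leftarrow$ is unbiasedness. The implication $\Rightarrow$ excludes uninformative fields, such as $G_y\equiv0$. No regularity of $G_y(z)$ in $z$ or in $y$ is assumed. The fields (\ref{JNfield}) meet both requirements when $\eta$ has rank $m$.\footnote{Representability makes (\ref{VI}) a problem with convex structure for {\sl all} data. Its failure is not a hardness result: on well-specified data, iterative methods may converge under weaker conditions, such as the Minty condition used in \cite{ZLX}.}

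\subsection{Preliminaries: unbiased fields and rigid fields}
\begin{lemma}\label{lem:osb}
Requirement \textbf{R.2} holds if and only if $G_y(z)=W(z)[\mu(z)-y]$ with $n\times m$ matrices $W(z)$ of rank $m$.
\end{lemma}
\textbf{Proof.} The ``if'' part is clear. Assume \textbf{R.2}, fix $z$, and let $\sum_i\lambda_i[\mu(z)-y_i]=0$ for finitely many $y_i\in\cY$ and reals $\lambda_i$. Since $\mu(z)$ is interior to $\conv\cY$, there is a finitely supported $P$ with mean $\mu(z)$ which charges every $y_i$. For small $\epsilon>0$, the measure $P+\epsilon\sum_i\lambda_i\delta_{y_i}$ becomes, after normalization, another distribution with mean $\mu(z)$. Hence $\sum_i\lambda_iG_{y_i}(z)=0$. Thus the correspondence $\mu(z)-y\mapsto G_y(z)$ extends to a linear map $W(z)$. This map is injective by \textbf{R.2}, because the means of our distributions fill a neighborhood of $\mu(z)$. \qed

Call a field $w$ {\sl rigid} if $[w(z)-w(z')]^T[z-z']=0$ for all $z,z'\in U$. It is classical that the rigid fields are the fields $Cz+b$ with $C^T=-C$.\footnote{After shifts, $0\in U$ and $w(0)=0$. Then $w(z)^Tz=0$, whence $w(z)^Tz'=-w(z')^Tz$. Letting $z'$ run through a basis contained in $U$, we see that $w$ is linear, and then that it is skew-symmetric.} With a matrix field $W$ whose columns are rigid we associate the $\bR^m$-valued {\sl form}
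$$
B(z,z')=W(z)^T(z-z')=W(z')^T(z-z').
$$
It is affine in each argument, so it is defined on $\bR^n\times\bR^n$, and $B(z,z')=-B(z',z)$. For affine $p,q$ we write $(p\wedge q)(z,z')=p(z)q(z')-p(z')q(z)$.

\begin{lemma}\label{lem:rig}
If $\conv\cY=\bR^m$ and the fields $W(z)[\mu(z)-y]$ represent $\mu$, then the columns of $W$ are rigid, and
\begin{equation}\label{muB}
[\mu(z)-\mu(z')]^TB(z,z')\ge0\quad\forall z,z'\in U.
\end{equation}
\end{lemma}
\textbf{Proof.} The quantity $[G_y(z)-G_y(z')]^T[z-z']$ is affine in $y$ and nonnegative on $\cY$, hence on $\bR^m$. Its slope $-[W(z)-W(z')]^T[z-z']$ must therefore vanish. What remains is the left hand side of (\ref{muB}). \qed

A rigid gradient field is constant, so with unbounded labels a convex loss forces $W$ to be constant, as in (\ref{JNfield}). Monotonicity also permits infinitesimal rotations. This is the source of the new models.

\section{Construction and main results}
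We start by extending the rule of affine substitution of \cite{JN} to linear-fractional substitutions.

\begin{proposition}\label{prop:proj}
Let $p(z)=A^Tz+a\in\bR^m$ and $q(z)=c^Tz+\gamma$, with $q>0$ on $U$. Put $T=p/q$, denote by $T'$ the Jacobian of $T$, and let
\begin{equation}\label{field}
W(z)=q(z)^2\,T'(z)^T=q(z)A-c\,p(z)^T,\qquad G_y(z)=W(z)[f(T(z))-y].
\end{equation}
Then for all $z,z'\in U$ and $y\in\bR^m$
\begin{equation}\label{id1}
W(z)^T(z-z')=W(z')^T(z-z')=q(z)q(z')[T(z)-T(z')],
\end{equation}
\begin{equation}\label{id2}
[G_y(z)-G_y(z')]^T[z-z']=q(z)q(z')\,[f(T(z))-f(T(z'))]^T[T(z)-T(z')].
\end{equation}
In particular, if $f$ is monotone, then so is every $G_y$. If also $T'$ has rank $m$ on $U$, these fields represent $f\circ T$.
\end{proposition}
\textbf{Proof.} We have
$$
W(z)^T(z-z')=q(z)[p(z)-p(z')]-p(z)[q(z)-q(z')]=p(z)q(z')-p(z')q(z).
$$
The same computation at $z'$ gives the same value. This is (\ref{id1}), and (\ref{id2}) follows from it. The last claim follows from Lemma \ref{lem:osb}. \qed

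Both $p$ and $q$ may depend on the regressor. Examples are
\begin{itemize}
\item the Michaelis--Menten model $\mu_\eta(x)=x_1\eta/(x_2+\eta)$;
\item heteroskedastic binary regression $\mu_\eta(x)=f\big(\eta_1^Tx/(1+\eta_2^Tx)\big)$;
\item the image $f(p_\eta(x)/q_\eta(x))\in\bR^2$ of a point $x\in\bR^3$ in a camera $\eta$, where $q_\eta$ is the depth and $f$ is a monotone lens distortion.
\end{itemize}

\subsection{Unbounded labels}
When the label is scalar and unrestricted, Proposition \ref{prop:proj} exhausts all possibilities.

\begin{theorem}\label{thm:unb}
Let $m=1$ and $\conv\cY=\bR$. A continuous function $\mu$ is representable if and only if $\mu=f(p/q)$, where $p,q$ are affine, $q>0$ on $U$, $p/q$ is nonconstant, and $f$ is nondecreasing.
\end{theorem}
The proof rests on the following fact.

\begin{lemma}\label{lem:dec}
Let $B$ be the form of a rigid field without zeros in $U$, and let a continuous nonconstant $\mu:U\to\bR$ satisfy {\rm(\ref{muB})}. Then $\mu(z)=\mu(z')$ whenever $z,z'\in U$ and $B(z,z')=0$. Moreover, $B=p\wedge q$ for some affine $p,q$.
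\end{lemma}
\textbf{Proof.} For $z\in U$, the set $H_z=\{u:B(u,z)=0\}$ is a hyperplane through $z$. By (\ref{muB}), $\mu\ge\mu(z)$ on one side of it and $\mu\le\mu(z)$ on the other. By continuity, $\mu=\mu(z)$ on $H_z\cap U$, which is the first claim.

Since $U$ is connected, there is a point $z_0$ in no neighborhood of which $\mu$ is constant. Let $H=H_{z_0}$ and $u\in H\cap U$. We claim that $H_u=H$. By skew symmetry, $z_0\in H_u$. So if $H_u\ne H$, there are $z_\pm\in H_u\cap U$ with $\pm B(z_\pm,z_0)>0$, and by the first claim $\mu(z_\pm)=\mu(u)=\mu(z_0)$. For $z$ close to $z_0$ we still have $\pm B(z_\pm,z)>0$, and (\ref{muB}) gives $\mu(z_-)\le\mu(z)\le\mu(z_+)$. This contradicts the choice of $z_0$.

Thus $B$ vanishes on $H\times(H\cap U)$, and hence on $H\times H$. Put $p=B(\cdot,z_0)$, choose $z_1\in\bR^n$ with $p(z_1)=1$, and put $q=B(z_1,\cdot)$. The forms $B$ and $p\wedge q$ agree on all pairs of points of $H\cup\{z_1\}$. This set affinely spans $\bR^n$, so they agree everywhere. \qed

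\noindent\textbf{Proof of Theorem \ref{thm:unb}.} If $T=p/q$ is nonconstant, then $W$ has no zeros by (\ref{id1}), and Proposition \ref{prop:proj} applies.

Conversely, let $\mu$ be representable. We may assume that it is nonconstant. By Lemmas \ref{lem:osb}, \ref{lem:rig} and \ref{lem:dec}, relation (\ref{muB}) holds with $B=p\wedge q$. Since $W$ has no zeros, $p$ and $q$ are linearly independent, and the convex set $\{(p(z),q(z)):z\in U\}$ does not contain the origin. Hence some nontrivial combination of $p$ and $q$ is nonnegative on $U$. Being affine and not identically zero, it is positive on the open set $U$. A unimodular transformation of the pair $(p,q)$ preserves $p\wedge q$, so we may assume that $q>0$ on $U$. Now $B(z,z')$ has the sign of $T(z)-T(z')$, where $T=p/q$. By Lemma \ref{lem:dec}, $\mu$ is a function of $T$, and by (\ref{muB}) this function is nondecreasing. \qed

The counterpart for vector labels, proved in the Appendix, says that the substitution rule cannot be extended further. The representing fields are allowed to depend on the link in an arbitrary way.

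\begin{theorem}\label{thm:vec}
Let $m\ge2$, $\conv\cY=\bR^m$, and let $T:U\to\bR^m$ be continuously differentiable, with $T'$ of rank $m$ on $U$. Then $f\circ T$ is representable for every continuous monotone $f:\bR^m\to\bR^m$ if and only if $T=p/q$, where $p$ is an affine mapping and $q$ is a scalar affine function, positive on $U$.
\end{theorem}

\subsection{Scalar labels with arbitrary range}\label{sec:twist}
Now let $m=1$, $\alpha=\inf\cY$ and $\beta=\sup\cY$. Infinite values are allowed, with $1/\infty=0$. We call $\mu$ {\sl smooth} if it is twice continuously differentiable with $\nabla\mu\ne0$ on $U$. We call it {\sl flat} if each of its nonempty level sets is the intersection of $U$ with a hyperplane. For a smooth $\mu$ and $t\in\mu(U)$, put
$$
v={\nabla\mu\over\|\nabla\mu\|_2^2},\qquad r={\nabla\mu^T\,\nabla^2\mu\,\nabla\mu\over\|\nabla\mu\|_2^4},\qquad
r^+(t)=\sup_{\mu(z)=t}r(z),\qquad r^-(t)=\inf_{\mu(z)=t}r(z).
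$$
We refer to $\tau(t)=r^+(t)-r^-(t)$ as the {\sl twist} of $\mu$ at level $t$.

\begin{theorem}\label{thm:twist}
A smooth function $\mu$ is representable if and only if it is flat and
\begin{equation}\label{twist}
\tau(t)\le{1\over t-\alpha}+{1\over\beta-t}\quad\forall t\in\mu(U).
\end{equation}
In this case the representing families are exactly
\begin{equation}\label{allfields}
G_y(z)=\chi(\mu(z))\,[\mu(z)-y]\,v(z),
\end{equation}
where $\chi>0$ is locally Lipschitz on $\mu(U)$ and satisfies, for almost all $t$,
\begin{equation}\label{chi}
r^+(t)-{1\over t-\alpha}\le(\ln\chi)'(t)\le r^-(t)+{1\over\beta-t}.
\end{equation}
\end{theorem}
\textbf{Proof.} {\bf 1$^o$. Representable functions are flat.} By Lemma \ref{lem:osb}, $G_y=(\mu-y)w$, where $w$ has no zeros. Taking convex combinations, we see that $(\mu-y)w$ is monotone for every $y\in(\alpha,\beta)$. The choice $y=\mu(z')$ gives
$$
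[\mu(z')-\mu(z)]\,w(z)^T(z'-z)\ge0\quad\forall z,z'\in U.
$$
Thus $\mu\ge\mu(z)$ on one side of the hyperplane through $z$ orthogonal to $w(z)$, $\mu\le\mu(z)$ on the other side, and $\mu=\mu(z)$ on the hyperplane. Off the hyperplane the inequalities are strict, since $\mu$ has no local extrema. Hence $\mu$ is flat, and $w(z)=c(z)v(z)$ with $c(z)>0$.

\smallskip\noindent
{\bf 2$^o$. An identity for flat functions.} Let $\mu$ be smooth and flat. At every point, the quadratic form $d^T\nabla^2\mu\,d$ vanishes for $d\perp\nabla\mu$. Therefore
\begin{equation}\label{hess}
\nabla^2\mu=\nabla\mu\,u^T+u\,\nabla\mu^T
\end{equation}
for some vector $u=u(z)$, and $r=2u^T\nabla\mu/\|\nabla\mu\|_2^2$. Consider a segment $z(s)=z(0)+sd$ in $U$, and let a dot denote the derivative in $s$. By (\ref{hess}),
\begin{equation}\label{ode}
\dot v^Td={d^T\nabla^2\mu\,d\over\|\nabla\mu\|_2^2}-{2(\nabla\mu^Td)(\nabla\mu^T\nabla^2\mu\,d)\over\|\nabla\mu\|_2^4}
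=-{2(u^T\nabla\mu)(\nabla\mu^Td)^2\over\|\nabla\mu\|_2^4}=-r\,\dot\mu\;v^Td.
\end{equation}
This is a linear differential equation for $v^Td$, so $v^Td$ either vanishes on the whole segment or has no zeros on it. In the second case we call the segment {\sl transversal}, orient it so that $\mu$ increases, and use $t=\mu$ as the parameter. Then (\ref{ode}) reads
\begin{equation}\label{odet}
{d\over dt}\ln(v^Td)=-r.
\end{equation}
Every point of $U$ lies inside a transversal segment, along which $r$ is continuous in $t$. It follows that $r^+$, $-r^-$ and $\tau$ are lower semicontinuous. Under (\ref{twist}), it also follows that $r^\pm$ are locally bounded.

\smallskip\noindent
{\bf 3$^o$. Necessity.} Let $w=cv$ be as in 1$^o$. On a transversal segment put $g(t)=w^Td>0$. By monotonicity, $(t-y)g(t)$ is nondecreasing in $t$ for every $y\in(\alpha,\beta)$. Letting $y\to\alpha$ and $y\to\beta$, we get
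\begin{equation}\label{ratio}
{t-\alpha\over t'-\alpha}\le{g(t')\over g(t)}\le{\beta-t\over\beta-t'}\qquad\hbox{for }t<t',
\end{equation}
where a ratio containing an infinite endpoint equals 1.

By (\ref{odet}) and (\ref{ratio}), every convex compact subset of $U$ has a constant $L$ such that on this subset
$$
|\ln c(z)-\ln c(z')|\le L\,|\mu(z)-\mu(z')|\qquad\hbox{whenever }\mu(z)\ne\mu(z').
$$
If $\mu(z)=\mu(z')$, compare both points with a third one, which lies on another level and tends to $z$. This gives $c(z)=c(z')$. Thus $c=\chi(\mu)$ with a locally Lipschitz $\chi>0$.

Let $\chi$ be differentiable at $t$, and let $\mu(z)=t$. On a transversal segment through $z$ we have $(\ln g)'(t)=(\ln\chi)'(t)-r(z)$, while (\ref{ratio}) yields
\begin{equation}\label{logg}
-{1\over t-\alpha}\le(\ln g)'(t)\le{1\over\beta-t}.
\end{equation}
Since $z$ is an arbitrary point of the level set, (\ref{chi}) follows. Hence (\ref{twist}) holds for almost all $t$, and by lower semicontinuity for all $t$.

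\smallskip\noindent
{\bf 4$^o$. Sufficiency.} Let $\mu$ be flat and satisfy (\ref{twist}). By 2$^o$, the left hand side of (\ref{chi}) is Borel and locally bounded. Integrating it, we obtain a function $\chi$ satisfying (\ref{chi}).

Take any such $\chi$, and put $w=\chi(\mu)v$. The fields (\ref{allfields}) satisfy \textbf{R.2}. For \textbf{R.1}, it suffices to check that $G_y^Td$ is nondecreasing along every segment. On a non-transversal segment it vanishes. On a transversal one it is the Lipschitz function $(t-y)g(t)$, where $g=w^Td$ satisfies (\ref{logg}) almost everywhere by (\ref{odet}) and (\ref{chi}). Its derivative $g\,[1+(t-y)(\ln g)']$ is therefore nonnegative for every $y\in\cY$. \qed

Let us note three consequences.
\begin{itemize}
\item Without flatness nothing can be done. For instance, binary regression with the exponential scale, $\mu(x)=f(x_1{\rm e}^{-x_2})$ with a smooth $f$, $f'>0$, is not representable on any open set. The model with a linear scale is representable.
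\item If $\alpha$ or $\beta$ is finite, every smooth flat function is representable on small enough balls, since $r$ is continuous. By Theorem \ref{thm:unb}, this is false for labels unbounded in both directions.
\item Condition (\ref{twist}) is the price of knowing only the mean and the range of the label. Let $\mu$ be smooth and flat with $|r|<\lambda$. By (\ref{ode}), the fields $\sinh(\lambda[\mu(z)-y])\,v(z)$ are monotone for all real $y$. They have zero mean at $z=x$ when the noise $y-\mu(x)$ is symmetric and has exponential moments of all orders.
\end{itemize}

\subsection{Illustration: the logit model with interactions}\label{sec:BD}
In the model of Brock and Durlauf \cite{BD}, a member of a large group with characteristics $\eta\ne0$ chooses $y\in\{0,1\}$ under the influence of the expected choice of the others. The signal is $x=[b;J]$, and $\mu=\mu_\eta(x)$ solves the equation
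\begin{equation}\label{BD}
\ln{\mu\over1-\mu}=\eta^Tb+J\mu.
\end{equation}
We take $U=\bR^{n-1}\times(0,\bar J)$ with $\bar J\le4$. On this set the solution is unique and depends smoothly on $x$.

\begin{proposition}\label{prop:BD}
Model {\rm(\ref{BD})} is representable if and only if $\bar J\le27/8$. In this case it is represented by the fields
\begin{equation}\label{BDfield}
G_y=(\mu-y)\,{1-J\mu(1-\mu)\over\max[\mu,1-\mu]}\;[\eta;\mu].
\end{equation}
\end{proposition}
\textbf{Proof.} For fixed $\mu=t$, equation (\ref{BD}) is linear in $x$. So $\mu$ is flat, and on each level set $J$ takes all values in $(0,\bar J)$. With $V=t(1-t)$, we have $\nabla\mu=V(1-JV)^{-1}[\eta;t]$.

Along a segment with direction $d$, put $e=[\eta;t]^Td$. Then $(1-JV)\dot t=Ve$ and $\dot e=\dot J\dot t$, so that
$$
{d\over ds}\big[(1-JV)e\big]=-\dot JVe+J(2t-1)\dot t\,e+(1-JV)\dot J\dot t=J(2t-1)\dot t\,e.
$$
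Since $v^Td=(1-JV)e/\phi(t)$ with $\phi(t)=V(\|\eta\|_2^2+t^2)$, relation (\ref{odet}) gives
$$
r=(\ln\phi)'(t)-{J(2t-1)\over1-JV}.
$$
Condition (\ref{twist}) now says that $J|2t-1|/(1-JV)\le1/V$ for all $J<\bar J$, that is,
$$
\bar J\,t(1-t)(1+|2t-1|)\le1\quad\forall t\in(0,1).
$$
The coefficient of $\bar J$ attains its maximum $8/27$ at $t=1/3$ and $t=2/3$.

Finally, (\ref{BDfield}) is (\ref{allfields}) with $\chi=\phi/\max[t,1-t]$. For this $\chi$, the left inequality in (\ref{chi}) is an equality when $t>1/2$, and the right one is an equality when $t<1/2$. In each case the other inequality follows from (\ref{twist}). \qed

For comparison, the gradient of the negative log-likelihood is $(\mu-y)[1-J\mu(1-\mu)]^{-1}[\eta;\mu]$. The monotone field multiplies by the factor by which the likelihood divides.

\subsection{Comparison with convex losses}
In the original variables, convex minimization does not go beyond GLMs.

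\begin{proposition}\label{prop:pot}
Let $m=1$. A smooth $\mu$ is represented by subgradient fields of convex functions $L_y$, $y\in\cY$, if and only if $\mu(z)=f(a^Tz)$ with an increasing $f$.
\end{proposition}
\textbf{Proof.} The ``if'' part is given by (\ref{JNfield}). Conversely, by Theorem \ref{thm:twist}, $\mu$ is flat and the fields are of the form (\ref{allfields}). They are continuous, so the $L_y$ are continuously differentiable. For $y\ne y'$, the function $(L_y-L_{y'})/(y'-y)$ has gradient $\chi(\mu)v$. It is thus constant on the level sets of $\mu$, and equals $h(\mu)$ with a differentiable $h$. Comparing gradients, we get $h'(\mu)\|\nabla\mu\|_2^2=\chi(\mu)$, so $\|\nabla\mu\|_2$ is constant on every level set.

Consequently $d^T\nabla^2\mu\nabla\mu=0$ for $d\perp\nabla\mu$, which means that $u$ in (\ref{hess}) is proportional to $\nabla\mu$. Then $\nabla\mu/\|\nabla\mu\|_2$ has zero Jacobian, and is a constant vector $a$. \qed

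One may still hope to restore convexity by changing variables and adding new ones. Let us test this on a two-parameter model with binary labels:
\begin{equation}\label{het}
\mu_\eta(x)=f\Big({x_1-\eta_1\over1+\eta_2x_2}\Big),\qquad\eta_1\in\bR,\ \ \eta_2\ge0,\qquad x\in U\subset\bR\times(0,\infty),
\end{equation}
where $f:\bR\to(0,1)$ is continuously differentiable with $f'>0$. By Proposition \ref{prop:proj}, this model is fitted by a monotone VI in two variables.

A {\sl convex lifting} of dimension $N$ for a set $\cE$ of regressors consists of a convex set $D\subset\bR^N$, a mapping $\Theta:U\to D$, and convex losses $L_{\eta,0},L_{\eta,1}:D\to\bR$, such that for every $\eta\in\cE$
\begin{itemize}
\item[\textbf{L.1}.] for every $x\in U$, the point $\Theta(x)$ minimizes $(1-\mu_\eta(x))L_{\eta,0}+\mu_\eta(x)L_{\eta,1}$ on $D$;
\item[\textbf{L.2}.] the function $(L_{\eta,0}-L_{\eta,1})\circ\Theta$ is differentiable on $U$, with nonvanishing gradient.
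\end{itemize}
Here \textbf{L.1} is Fisher consistency, and \textbf{L.2} excludes uninformative losses.\footnote{The lifted signal $\Theta(x)$ is the same for all regressors. Procedures whose target depends on the distribution of regressors, such as estimating moments and then solving equations for $x$, are not liftings in this sense.}

\begin{theorem}\label{thm:lift}
Let $\cE$ consist of $K$ distinct regressors with a common $\eta_1$, and let the line $\{x_1=\eta_1\}$ meet $U$. Then the smallest dimension of a convex lifting for $\cE$ is exactly $K$. In particular, however small $U$ is, the set of all regressors of model {\rm(\ref{het})} has no convex lifting of finite dimension.
\end{theorem}
\textbf{Proof.} Dimension $K$ is attained by $\Theta=(\mu_\eta)_{\eta\in\cE}$ and $L_{\eta,y}(u)=(u_\eta-y)^2$.

Now consider any lifting. Fix $x^0\in U$ with $x^0_1=\eta_1$, and put $t=f(0)$ and $u^0=\Theta(x^0)$. Take $\eta\in\cE$, omit it from the notation, and let $l_y=L_y\circ\Theta$ and $h=l_0-l_1$. Applying \textbf{L.1} at $x$ and at $x'$, we get
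\begin{equation}\label{two}
\mu(x')[h(x)-h(x')]\le l_0(x)-l_0(x')\le\mu(x)[h(x)-h(x')].
\end{equation}
So $\mu(x)>\mu(x')$ implies $h(x)\ge h(x')$. Since $h$ is continuous and $\mu$ has no local extrema, it follows that $h=\varphi(\mu)$ for a function $\varphi$. Restricting $h$ to horizontal segments, along which $\mu$ has a positive derivative, we see that $\varphi$ is differentiable. By \textbf{L.2}, $\varphi'(t)\ne0$.

By \textbf{L.1} at $x^0$, the convex function $(1-t)[L_0-L_0(u^0)]$ majorizes on $D$ the concave function $-t[L_1-L_1(u^0)]$. Whenever a finite convex function majorizes a finite concave one on a convex set in $\bR^N$, there is an affine function between them (Fenchel duality, \cite[Theorem 31.1]{Rock}). Let $\ell$ be such a function. Note that $\ell(u^0)=0$.

Put $\Delta=h(x)-h(x^0)$. By (\ref{two}), $l_0(x)-l_0(x^0)=s\Delta$ with $s$ between $t$ and $\mu(x)$, and then $l_1(x)-l_1(x^0)=(s-1)\Delta$. Hence $t(1-s)\Delta\le\ell(\Theta(x))\le(1-t)s\Delta$, and so
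$$
|\ell(\Theta(x))-t(1-t)\Delta|\le|\mu(x)-t|\,|\Delta|.
$$
Restoring the subscript, we conclude that whenever $(\eta_1,x_2)\in U$,
$$
\lim_{\epsilon\to0}{\ell_\eta(\Theta(\eta_1+\epsilon,x_2))\over\epsilon}={t(1-t)\varphi_\eta'(t)f'(0)\over1+\eta_2x_2}.
$$
The functions $(1+\eta_2x_2)^{-1}$ of $x_2$ with distinct $\eta_2$ are linearly independent on every interval. Therefore the $K$ affine functions $\ell_\eta$ on $\bR^N$ are linearly independent. They all vanish at $u^0$, so $N\ge K$. \qed

\section{Error bounds for deterministic regressors}
For i.i.d.\ regressors, the analysis of Stochastic Approximation in \cite[Proposition 3.2]{JN} uses only unbiasedness, a second moment bound, and strong monotonicity of the mean field. Under these assumptions it applies to our fields as well. Here we bound the error of the solution $\widehat x$ of (\ref{VI}) for arbitrary deterministic regressors and independent labels. The subscript $k$ refers to the regressor $\eta_k$.

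\begin{proposition}\label{prop:err}
{\rm(i)} Let $\mu_k=f\circ T_k$, where $T_k=p_k/q_k$ is as in Proposition \ref{prop:proj}, and $f$ is continuous and monotone with modulus $\varkappa>0$ on every $T_k(\cX)$. Scale the pairs $(p_k,q_k)$ so that $\rho^{-1}\le q_k\le1$ on $\cX$, and let ${\rm Cov}(y_k)\preceq\sigma^2I_m$. Then, with the fields {\rm(\ref{field})}, for every $x\in\cX$
$$
\bE\Big\{{1\over K}\sum_{k=1}^K\|T_k(\widehat x)-T_k(x)\|_2^2\Big\}\le{\rho^2\sigma^2n\over\varkappa^2K},\qquad
\bE\big\{\|\widehat x-x\|_2^2\big\}\le{\sigma^2n\over\varkappa^2\,\lambda_{\min}\big(\sum_kW_k(x)W_k(x)^T\big)}.
$$
{\rm(ii)} Let $\cY=\{0,1\}$, and let the $\mu_k$ be smooth and flat, with $\tau_k(t)\le(1-\theta)/[t(1-t)]$ for some $\theta\in(0,1]$. Use the fields {\rm(\ref{allfields})} with $(\ln\chi_k)'=r_k^+-(1-\theta)/t$. Scale the $\chi_k$, and choose $\rho$ and $\epsilon>0$, so that on $\cX$
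$$
\rho^{-1}\le\chi_k(\mu_k)/\|\nabla\mu_k\|_2^2\le1,\qquad\epsilon\le\mu_k\le1-\epsilon.
$$
Then for every $x\in\cX$
$$
\bE\Big\{{1\over K}\sum_{k=1}^K[\mu_k(\widehat x)-\mu_k(x)]^2\Big\}\le{\rho\,n\over4\theta^2\epsilon^2K}.
$$
\end{proposition}
\textbf{Proof.} In both cases the $k$-th field is $G_k(z)=W_k(z)[\mu_k(z)-y_k]$. Put $\delta=\widehat x-x$ and $\Omega=[W_1(x),\dots,W_K(x)]$, and let $\xi$ be the vector with blocks $y_k-\mu_k(x)$. Let $\Pi$ be the orthoprojector onto the range of $\Omega^T$. It is deterministic and has rank at most $n$. Hence $\bE\{\|\Pi\xi\|_2^2\}\le\sigma^2n$, with $\sigma^2=1/4$ in case (ii). As in \cite[Proposition 4.1]{JN}, we set $z=x$ in (\ref{VI}), and get
\begin{equation}\label{basic}
\Gamma:=\sum_k[G_k(\widehat x)-G_k(x)]^T\delta\le-\sum_kG_k(x)^T\delta=\xi^T\Omega^T\delta\le\|\Pi\xi\|_2\,\|\Omega^T\delta\|_2.
\end{equation}

(i) Let $S=\sum_kq_k(\widehat x)q_k(x)\|T_k(\widehat x)-T_k(x)\|_2^2$. By (\ref{id2}), $\Gamma\ge\varkappa S$. By (\ref{id1}) and $q_k\le1$, $\|\Omega^T\delta\|_2^2\le S$. So (\ref{basic}) yields $\|\Omega^T\delta\|_2^2\le S\le\|\Pi\xi\|_2^2/\varkappa^2$, and both bounds follow.

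(ii) An index $k$ for which the segment $[x,\widehat x]$ is not transversal contributes nothing to $\Gamma$, to $\Omega^T\delta$, or to the error. For any other $k$, parametrize the segment by $s\in[0,1]$, with the direction $d=\pm\delta$ in which $\mu_k$ increases. Let $I_k$ be the range of $\mu_k$ on the segment. Put $g_k(t)=W_k^Td$, $S_k=\int_{I_k}g_k(t)\,dt$ and $S=\sum_kS_k$.

By (\ref{odet}) and the choice of $\chi_k$, almost everywhere
$$
-{1-\theta\over t}\le(\ln g_k)'\le{1-\theta\over1-t}.
$$
Hence $[(t-y)g_k]'\ge\theta g_k$ for $y=0,1$, and so $\Gamma\ge\theta S$. Our scaling means that $\rho^{-1}\dot\mu_k\le g_k\le\dot\mu_k$. The left inequality gives
$$
S_k\ge\rho^{-1}\int_0^1\dot\mu_k^2\,ds\ge\rho^{-1}|I_k|^2.
$$
The right one gives $\min g_k\le|I_k|$, whence $(\min g_k)^2\le S_k$. By (\ref{ratio}), $\max g_k\le\epsilon^{-1}\min g_k$, so that $\|\Omega^T\delta\|_2^2\le S/\epsilon^2$. Now (\ref{basic}) yields $S\le\|\Pi\xi\|_2^2/(\theta\epsilon)^2$, and it remains to recall that $\sum_k|I_k|^2\le\rho S$. \qed

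\noindent\textbf{Example.} In linear regression, where $q_k\equiv1$ and $f(u)=\varkappa u$, the first bound in (i) is the usual risk $\sigma^2n/(\varkappa^2K)$ of Least Squares. Passing to linear-fractional indices thus costs at most the factor $\rho^2$. Part (ii) applies to model (\ref{BD}) for every $\bar J<27/8$. When the regressors are bounded, the formulas of Section \ref{sec:BD} show that $\theta$, $\rho$ and $\epsilon$ can be chosen independently of $K$.

\appendix
\section{Proof of Theorem \ref{thm:vec}}
Sufficiency is Proposition \ref{prop:proj}. To prove necessity, assume that $f\circ T$ is representable for every $f$ in the space $\cF$ of continuous monotone fields on $\bR^m$. With the topology of locally uniform convergence, $\cF$ is completely metrizable.

\smallskip\noindent
{\bf 1$^o$. One matrix field serves all linear links.} The $n\times m$ matrix fields with rigid columns form a finite-dimensional space. Call its element $W$ {\sl bad} if
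\begin{equation}\label{bad}
d^TW(z)AT'(z)d<0
\end{equation}
for some $z\in U$, $d\in\bR^n$ and an $m\times m$ matrix $A$ with $A+A^T\succ0$. For a fixed triple $(z,d,A)$ this condition is open. Hence the set of bad fields is a countable union of compact balls ${\cal B}_i$, where all $W\in{\cal B}_i$ satisfy (\ref{bad}) with the same triple $(z_i,d_i,A_i)$. Let $\cF_i$ be the set of those $f\in\cF$ for which $\mu=f\circ T$ satisfies (\ref{muB}) with the form of some $W\in{\cal B}_i$. This set is closed, since ${\cal B}_i$ is compact. Let us show that it has empty interior.

The matrix $A_i^{-1}$ has a positive definite symmetric part. For $u\in\bR^m$, let $\psi(u)$ be the unique solution of the VI on the unit ball with the field $\zeta\mapsto A_i^{-1}\zeta-u$. Adding the inequalities which define $\psi(u)$ and $\psi(u')$, we get
$$
[u-u']^T[\psi(u)-\psi(u')]\ge[\psi(u)-\psi(u')]^TA_i^{-1}[\psi(u)-\psi(u')].
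$$
So $\psi$ is monotone and Lipschitz. It is also bounded, and $\psi(u)=A_iu$ for small $u$.

By mollification, continuously differentiable fields are dense in $\cF$. For such a field $f$, the fields
$$
f_\epsilon(u)=f(u)+\epsilon\,\psi\big([u-T(z_i)]/\epsilon^2\big)
$$
belong to $\cF$ and tend to $f$ as $\epsilon\to+0$. Suppose that $f_\epsilon\in\cF_i$. Setting $z'=z_i$ and $z=z_i+sd_i$ in (\ref{muB}) and letting $s\to0$, we find $W\in{\cal B}_i$ with
$$
d_i^TW(z_i)\big[f'(T(z_i))+\epsilon^{-1}A_i\big]T'(z_i)d_i\ge0.
$$
By (\ref{bad}) and compactness of ${\cal B}_i$, this is impossible for small $\epsilon$. Thus $\cF_i$ has empty interior.

By Baire's theorem, some $f\in\cF$ lies in none of the $\cF_i$. Lemmas \ref{lem:osb} and \ref{lem:rig}, applied to $f\circ T$, provide a field $W$ which has rigid columns, has rank $m$ on $U$, and is not bad. Let $B$ be its form. For $d=z-z'$, the vector $W^Td$ equals $B(z,z')$ on the whole segment $[z',z]$. Integrating along this segment and passing to the limit in $A$, we obtain
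\begin{equation}\label{good}
B(z,z')^TA\,[T(z)-T(z')]\ge0\qquad\forall z,z'\in U,\ \ \forall A:\ A+A^T\succeq0.
\end{equation}

\noindent
{\bf 2$^o$. A common denominator.} Take $A=ee^T$ with $e\ne0$ in (\ref{good}). The rigid field $We$ has no zeros, and $e^TT$ is nonconstant. By Lemma \ref{lem:dec}, $e^TB$ is a nonzero decomposable bivector over the space of affine functions. In particular, the components $B_1,\dots,B_m$ of $B$ are linearly independent, and they determine distinct planes in this space. Since $B_i+B_j$ is decomposable, every two of these planes meet in a line. Planes which meet pairwise in lines either contain a common line or lie in a common three-dimensional space.

Suppose that there is no common line. Then $m\ge3$, and $B_1,B_2,B_3$ span all bivectors over a three-dimensional space of affine functions. Given $z\in U$, this space contains linearly independent functions $g,h$ vanishing at $z$. Writing $g\wedge h=e^TB$, we get $e\ne0$ and $W(z)e=0$, a contradiction.

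Thus the planes contain a common nonzero affine function $q$, and $B(u,z)=p(u)q(z)-p(z)q(u)$ with an affine $p:\bR^n\to\bR^m$. If $q(z)=0$, then $W(z)$ has rank at most $1<m$. So $q$ has no zeros in $U$, and, changing the signs of $p$ and $q$ if necessary, we have $q>0$. Put $R=p/q$. Then
$$
B(z,z')=q(z)q(z')[R(z)-R(z')],
$$
and $R'=W^T/q^2$ has rank $m$, so that $R$ is an open mapping.

\smallskip\noindent
{\bf 3$^o$. Conclusion.} Applying (\ref{good}) to all skew-symmetric $A$, we see that $T(z)-T(z')$ is a multiple of $R(z)-R(z')$ whenever the latter is nonzero. Choose $z_0,z_1\in U$ with $R(z_0)\ne R(z_1)$. Then for some $\lambda\in\bR$ the mapping $T-\lambda R$ takes the same value $b$ at $z_0$ and at $z_1$.

If $R(z)$ is not on the line through $R(z_0)$ and $R(z_1)$, then $T(z)-\lambda R(z)-b$ is a multiple of each of the two linearly independent vectors $R(z)-R(z_0)$ and $R(z)-R(z_1)$. Hence it is zero. Such points $z$ are dense in $U$, because $R$ is open and $m\ge2$. Therefore $T=(\lambda p+bq)/q$ on $U$. \qed
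\end{document}
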